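# The High-Privacy Limit of Differentially Private Nonlinear Filtering and Control from Gaussian Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $n$ participants reports a function of the state of a nonlinear controlled system, in independent Gaussian noise. An aggregator publishes an estimate or a control input at each of $T$ periods and must protect every participant's entire signal. We determine the best asymptotic $(\epsilon,\delta)$-differential privacy guarantee compatible with an average cost $D$, over all causal mechanisms. We assume that the cost and output functions are bounded, and that the system is uniformly ergodic under an idle input and starts in the corresponding equilibrium. For $n^{\alpha}\le T\le n^{2-\alpha}$, $\delta\le n^{-2}$, $\ln(1/\delta)=n^{o(1)}$ and $D$ above the feasibility threshold, the optimal $\epsilon$ is $(\sqrt{2\pi R(D)}+o(1))\sqrt T/n$. Here $R(D)$ is the least Fisher information rate of a randomized policy with cost $D$. The formula does not involve $\delta$, so the factor $\sqrt{\ln(1/\delta)}$ paid by the Gaussian mechanism is avoidable in this regime. The optimum is attained by a two-stage architecture whose aggregation weights are set by feedback from each participant's realized privacy loss. The architecture also applies to Kalman filtering and LQG control, with costs measured in probability.

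## I. Introduction

Traffic services, demand-response programs and epidemic surveillance systems publish signals computed from the same people over long periods. Differential privacy limits what such a signal reveals about any one of them. A designer needs to know how strong a guarantee is compatible with a given performance, and which mechanism provides it.

For linear Gaussian models, Degue and Le Ny [1], building on [2], combine the individual signals through a constant matrix, add Gaussian noise, and filter the result. They optimize within this architecture and ask for an extension to nonlinear systems. Their epidemiological example raises a second difficulty: a person recorded at every period has an influence that grows with the horizon. Nonlinear mechanisms have been designed by contraction analysis [3] and under Rényi differential privacy [4], but [4] describes optimal private estimation and control of general nonlinear systems as largely open.

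We address both questions for participants who observe a common state in Gaussian noise. Suppose that the horizon satisfies $n^\alpha\le T\le n^{2-\alpha}$, that $\delta\le n^{-2}$ and $\ln(1/\delta)=n^{o(1)}$, and that the boundedness and ergodicity conditions of Assumption 1 hold. For any cost level $D$ above the feasibility threshold, we prove that the smallest achievable privacy parameter is

$$\epsilon^*=\Big(\sqrt{2\pi R(D)}+o(1)\Big)\frac{\sqrt T}{n}.\tag{1}$$

The function $R$ is defined by a control problem that involves neither privacy nor a population: minimize the rate of Fisher information that the published signal carries about the measured quantity. Thus $n$ participants supply a budget of $n^2\epsilon^2/(2\pi)$ units of Fisher information, and all of it can be spent in real time.

The absence of $\delta$ from (1) contrasts with earlier optimality results. Gaussian noise is asymptotically optimal among additive noises in high dimension [5], [6], and a factor $\sqrt{\ln(1/\delta)}$ is necessary when accuracy is required for every dataset [7]. In filtering and control, privacy is required for every dataset, but accuracy is measured under a model. For one-shot estimation of a Gaussian mean with more samples than dimensions, this is known to remove the factor [8]. Here the outputs are causal, the loop is closed, the horizon can greatly exceed $n$, and the constant is exact. Directed information [9] and Fisher information [10] have also been adopted as definitions of privacy. In (1), Fisher information is a consequence of differential privacy.

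Several ingredients come from earlier work. The lower bound is a fingerprinting argument [11], [12]. The constant $\epsilon^2/(2\pi)$ also appears, per participant, in locally private estimation of a scalar mean [13]. Individual privacy filters [14], [15] drop a participant according to the accumulated variance of the privacy loss, which leaves its Gaussian tail in place. We steer the loss itself, using the martingale of Bass's embedding [16]. Since the realized loss depends on everyone's data, this creates a feedback loop among participants. We stabilize it with weights inspired by robust statistics [17], [18] and a test in the spirit of [19].

Section II states the problem and Section III proves the lower bound. Section IV constructs the mechanism. Section V proves (1) and gives examples.

We write $|\cdot|$ for the Euclidean norm of a vector or finite signal, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the spectral norm. The standard normal distribution function is $\Phi$. Limits are taken as $n\to\infty$, and $C$ denotes constants independent of $n$, $T$ and the data.

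## II. Problem Statement

### A. Estimation and Control from the Reports of a Population

For $1\le t\le T$ and $1\le j\le n$, consider

$$x_{t+1}=\varphi(x_t,u_t,w_t),\qquad y_{j,t}=h(x_t)+v_{j,t}\in\mathbb R^p.\tag{2}$$

The state $x_t$ and the published signal $u_t$ take values in standard Borel spaces, and $\varphi,h$ are measurable. The $w_t$ are iid, the $v_{j,t}$ are iid $\mathcal N(0,I_p)$, and $x_1,w,v$ are independent. We call $(\varphi,h)$, with the laws of $x_1$ and $w$, the *plant*. The quantity of interest is a state shared by the population, whereas in [1] it is a sum of independent individual states.

A *mechanism* is any causal randomized rule that draws $u_t$ given $y_{1:t}$ and $u_{1:t-1}$. Its cost is

$$J=\frac1T\sum_{t=1}^T\mathbb E\,\ell(x_t,u_t).$$

Filtering is the case where $\varphi$ does not depend on $u$.

### B. Differential Privacy Constraint

In closed loop the data react to the published signal, so we use the definition for adaptively chosen inputs [20]. An *input strategy* for participant $i$ selects at each time $t$, as functions of $u_{1:t-1}$, two vectors $y_t,y'_t\in\mathbb R^{np}$ that differ only in the entries of $i$. The difference can be arbitrarily large.

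**Definition 1.** A mechanism is $(\epsilon,\delta)$-differentially private if, for every $i$ and every input strategy, the laws $P,P'$ of $u_{1:T}$ under the inputs $y,y'$ satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

We fix $\alpha\in(0,1)$ and study the regime

$$n^\alpha\le T\le n^{2-\alpha},\qquad \delta\le n^{-2},\qquad \ln(1/\delta)=n^{o(1)}.\tag{3}$$

Let $\epsilon^*(D)$ be the infimum of the values $\epsilon$ for which some $(\epsilon,\delta)$-differentially private mechanism has $J\le D$.

### C. A First Solution: Averaging and Gaussian Noise

Following [1], one can clip and average the reports, add white noise of variance $\sigma^2$, and post-filter. Two typical noise signals $v_i$ and $-v_i$ are at distance about $2\sqrt{pT}$. If clipping leaves typical signals unchanged, the sensitivity is therefore at least about $2\sqrt{pT}/n$. With this value, the calibration used in [1], [2] gives

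$$\epsilon\sim\frac{\sqrt{8pT\ln(1/\delta)}}{n\sigma}.\tag{4}$$

## III. A Limit on All Private Mechanisms

### A. The Information Bound

For a mechanism operating in the loop (2), define

$$\hat G=\mathbb E\Big[\sum_j v_j\,\Big|\,x,u\Big]\in\mathbb R^{pT},\qquad \mathcal I=\mathbb E|\hat G|^2 .$$

The proof of Lemma 4 identifies $\mathcal I$ as the mean trace of the Fisher information of the channel from $h(x)$ to $u$.

**Theorem 1.** *For every plant, $n$ and $T$, an $(\epsilon,\delta)$-differentially private mechanism satisfies*

$$\mathcal I\le ne^\epsilon(e^\epsilon-1)\sqrt{\mathcal I/(2\pi)}+Ce^\epsilon n^{3/2}\delta^{7/8}pT .$$

*In particular, if $\epsilon\to0$ and $\delta\le n^{-2}$, then*

$$\sqrt{\mathcal I/T}\le(1+o(1))\frac{n\epsilon}{\sqrt{2\pi T}}+o(1).\tag{5}$$

*If instead $\mathrm{KL}(P\|P')\le\mu^2/2$ for every input strategy, then $\mathcal I\le n^2\mu^2$.*

*Proof.* Fix $i$ and let $\zeta=(x_1,w,(v_j)_{j\ne i})$. Given $\zeta$, the state is a causal function of $u$. Hence any two values of the noise of participant $i$ define an input strategy.

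Consider three laws $P,P^-,P'$ of $(\zeta,v_i,u)$, in which $u$ is generated with this noise equal to $v_i$, to $-v_i$, and to an independent copy of $v_i$, respectively. The privacy inequality holds for $(P,P^-)$ and $(P,P')$.

Let $S=\langle v_i,\hat G(x,u)\rangle$. Its law under $P^-$ is that of $-S$ under $P$. Under $P'$, the pair $(\zeta,u)$ has the same law as under $P$, and $S$ is conditionally $\mathcal N(0,|\hat G|^2)$.

For $Q\in\{P^-,P'\}$, the measure $(P-e^\epsilon Q)^+$ is dominated by $P$ and has mass at most $\delta$. By Hölder's and Jensen's inequalities, the integral of $|S|$ against it is at most

$$\delta^{7/8}\|v_i\|_{L^{16}}\|\hat G\|_{L^{16}}\le C\delta^{7/8}\sqrt n\,pT=:\Delta .$$

Consequently, with expectations under $P$,

$$\mathbb ES_+\le e^\epsilon\,\mathbb ES_-+\Delta,\qquad \mathbb ES_-\le e^\epsilon\,\mathbb E|\hat G|/\sqrt{2\pi}+\Delta .$$

Thus $\mathbb ES\le e^\epsilon(e^\epsilon-1)\sqrt{\mathcal I/(2\pi)}+e^\epsilon\Delta$. The left-hand sides sum over $i$ to $\mathcal I$, which proves the first claim. Solving this quadratic inequality in $\sqrt{\mathcal I}$ gives (5).

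For the last claim, $\exp(S/n-|\hat G|^2/(2n^2))$ has mean one under $P'$. Convexity of relative entropy and its variational formula give $\mathbb ES/n-\mathcal I/(2n^2)\le\mu^2/2$. Now sum over $i$. ∎

### B. A Scalar Example

Let the $x_t$ be iid $\mathcal N(0,1)$, with $h(x)=x$, $\ell=(x-u)^2$ and $J\le D<1$. The vector $x-\sum_jv_j=(n+1)x-\sum_jy_j$ has zero mean given $y$, so it is orthogonal to $u$. It follows that $\mathbb E\langle x-u,x-\hat G\rangle=T$. Since $\mathbb E|x-\hat G|^2=T+\mathcal I$, the Cauchy–Schwarz inequality gives $\mathcal I\ge T(1/D-1)$. By (5), in the regime (3),

$$\epsilon^*(D)\ge(1-o(1))\frac{\sqrt{2\pi(1/D-1)T}}{n}.\tag{6}$$

For comparison, the first solution needs $1/\sigma^2\approx1/D-1$, so (4) has $8\ln(1/\delta)$ where (6) has $2\pi$. We show in Section V-B that (6) is tight.

## IV. A Two-Stage Mechanism with Feedback Weights

The first stage computes an aggregate $\xi_t\in\mathbb R^p$, which is not published. The second stage draws $u_t$ from it.

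### A. The Second Stage

Cut time into consecutive *blocks* of length $L$. Let $[t]$ be the set of times $s\le t$ in the block of $t$. A *regular policy* draws $u_t$ from

$$f_t(u_t\mid\xi_{[t]},u_{1:t-1})\,Q_t(du_t\mid u_{1:t-1}),$$

where the reference kernel $Q_t$ does not depend on $\xi$, and $f_t>0$ is twice continuously differentiable in $\xi_{[t]}$. We require a constant $M$ such that the score $g_t=\nabla_{\xi_{[t]}}\ln f_t$ always satisfies

$$\|\nabla g_t\|\le M,\qquad \int e^{\langle z,g_t\rangle}f_t\,dQ_t\le e^{M|z|^2/2}\quad\text{for all }z.\tag{7}$$

Adding Gaussian noise to $\xi_t$ is an example with $L=1$.

Let $G=\nabla_\xi\sum_t\ln f_t\in\mathbb R^{pT}$, so that $\langle z,G\rangle=\sum_t\langle z_{[t]},g_t\rangle$. If each $z_t$ is determined before $u_t$ is drawn, the exponential supermartingale provided by (7) gives

$$\mathbb P\big(|\langle z,G\rangle|>a,\ |z|\le r\big)\le2\exp\big(-a^2/(2MLr^2)\big).\tag{8}$$

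### B. Design of the First Stage

Fix a regular policy, a rate $R>0$ and $\eta\in(0,\alpha/16)$. Set

$$\epsilon_0=\frac{\sqrt{RT}}n,\qquad B=\lceil n^{\alpha/8}\rceil,\qquad N=B^{\eta/20},\qquad K=\frac1{\epsilon_0B^2}.$$

For $n^\alpha\le T\le n^{2-\alpha}$, both $\sqrt T$ and $1/\epsilon_0$ are at least $B^4/C$. Group the blocks into at most $B$ *epochs* of length $\tau=L\lceil T/(LB)\rceil$. A superscript $b$ refers to epoch $b$. For a signal, it denotes the restriction to that epoch.

For $A<1$, define

$$F(S,A)=\sqrt{\frac\pi2}\Big(2\Phi\Big(\frac S{\sqrt{1-A}}\Big)-1\Big),\qquad F_S(S,A)=\frac{e^{-S^2/(2(1-A))}}{\sqrt{1-A}} .$$

Then $|F|\le\sqrt{\pi/2}$, $F(0,0)=0$, $F_S(0,0)=1$, and $F_A+\frac12F_{SS}=0$. By Taylor's formula, uniformly for $A\ge0$ and $A+\Delta^2\le1-\eta/2$,

$$F(S+\Delta,A+\Delta^2)=F(S,A)+F_S(S,A)\Delta+O(|\Delta|^3).\tag{9}$$

The same holds with $F_S$ in place of $F$. Let $\chi$ be smooth and nonincreasing, equal to $1$ for $A\le1-2\eta$ and to $0$ for $A\ge1-\eta$. Put

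$$\omega(S,A)=\chi(A)F_S(S,A),\qquad \psi(x)=N^{-5}B^{-1}(1+x/K)^\eta ,$$

with $\omega=0$ for $A\ge1$.

The aggregator stores three numbers per participant, initialized to $S_j^1=A_j^1=0$ and $c_j^1=1$. Write $\omega_j^b=\omega(S_j^b,A_j^b)$ and $m^b=\frac1n\sum_jc_j^b\omega_j^b$. At time $t$ in epoch $b$, it performs the following steps.

**1) Centering.** Replace each $y_{j,t}$ by its projection on the ball of radius $N$. Set

$$\bar y_t=\frac1n\sum_jc_j^1y_{j,t},\qquad\rho_{j,t}=y_{j,t}-\bar y_t,\qquad r_j^b=\frac{\rho_j^b}{2N\sqrt\tau}.$$

Entries not yet observed are set to zero. Note that $|r_j^b|\le1$.

**2) Test.** Compute $\Gamma_t=\epsilon_0N^{-3}q_t+N^5|m^b-1|$, where $q_t$ is the value of the semidefinite program

$$q_t=\max_{X^{b'}\succeq0,\ \mathrm{Tr}X^{b'}\le1}\ \sum_jc_j^1\min\Big\{1,\sum_{b'\le b}(r_j^{b'})^\top X^{b'}r_j^{b'}\Big\}.$$

Continue with probability $s_t=s(\Gamma_t)$, where $s(\Gamma)=\big((1+e^{\Gamma-N})^{-1}-e^{-N}\big)_+$. Otherwise stop, and publish a fixed default value from then on.

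**3) Release.** Draw $u_t$ from the policy, with

$$\xi_t=\bar y_t+\frac1n\sum_jc_j^b\,\omega_j^b\,\rho_{j,t}.\tag{10}$$

**4) Update.** At the end of the epoch, set

$$\Delta_j^b=\frac{\langle\rho_j^b,G^b\rangle}{\sqrt{RT}},\qquad S_j^{b+1}=S_j^b+\Delta_j^b,\qquad A_j^{b+1}=A_j^b+(\Delta_j^b)^2,$$

$$\Sigma^b=\sum_jc_j^br_j^b(r_j^b)^\top,\qquad k_j^b=(r_j^b)^\top\psi(\Sigma^b)r_j^b,\qquad c_j^{b+1}=(1-k_j^b)c_j^b .$$

For large $n$ we have $0\le k_j^b\le\|\psi(\Sigma^b)\|\le(2n)^\eta/B\le1$. Hence $c_j^b$ is nonnegative and nonincreasing in $b$.

The idea is as follows. To first order, the privacy loss of participant $j$ is $\epsilon_0\sum_b\omega_j^b\Delta_j^b$. With constant weights this is approximately Gaussian, and its tail produces the factor $\sqrt{\ln(1/\delta)}$. With the weights $F_S$, the sum telescopes by (9) to $\epsilon_0F(S_j,A_j)$, which is bounded. However, one participant's data also move all the other weights, and participants with correlated residuals amplify this effect. The weights $c_j$ damp such groups, and the test stops the mechanism when damping would not suffice.

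**Theorem 2.** *Fix $\alpha,R,\eta$ and a regular policy as above, and let $n^\alpha\le T\le n^{2-\alpha}$.*

*(i) For large $n$, the mechanism is $(\epsilon,e^{-N/3})$-differentially private with*

$$\epsilon=(1+5\eta)\sqrt{2\pi RT}/n .$$

*(ii) For any plant (2), the following holds with probability tending to one, simultaneously for all $t$. If $|h(x_s)|\le N/2$ for all $s\le t$, and the epochs completed before $t$ satisfy $\sum_b|G^b|^2\le(1-3\eta)RT$, then all tests up to time $t$ are passed and $|\xi_t-h(x_t)|\le N/\sqrt n$.*

Part (i) makes no assumption on the data.

### C. Privacy Analysis

Fix a participant $i$ and an input strategy, and feed the mechanism with $y$. Give $i$ the initial weight $c_i^1=\lambda\in[0,1]$. A *transcript* consists of the last time $t^*$ at which the test is passed and the outputs $u_{1:t^*}$. Let $P_\lambda$ be its law. Then $P_1$ describes the actual mechanism, and $P_0$ does not depend on the data of $i$.

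A fixed transcript determines the data. A dot denotes the derivative in $\lambda$ with the transcript fixed. Signals are truncated after $t^*$, sums over $b$ run over the epochs begun by $t^*$, and Step 4 is also applied to the truncated last epoch.

We consider transcripts of positive density at $\lambda$. Since $s$ vanishes on a neighborhood of $[2N,\infty)$, they satisfy, for these epochs,

$$q_{t^*}\le2N^4/\epsilon_0,\qquad|m^b-1|\le2N^{-4}.\tag{11}$$

Let $\sigma_b=\|\Sigma^b\|$ and $\bar\sigma=B^{-1}\sum_b\sigma_b$. The first lemma bounds the correlation that survives the damping.

**Lemma 1.** *We have $\epsilon_0\bar\sigma\le3N^{-11}$. In particular, $\bar\sigma/n\le CB^{-4}$.*

*Proof.* Let $\theta_b$ be a top unit eigenvector of $\Sigma^b$, and let $a_j=\sum_b\langle r_j^b,\theta_b\rangle^2$. By definition, $\sum_jc_j^1\min\{1,a_j\}\le q_{t^*}$.

Call $b$ heavy if $\sigma_b\ge KB$. For such an epoch, $k_j^b\ge N^{-5}B^{\eta-1}\langle r_j^b,\theta_b\rangle^2$. Moreover, $\sum_bc_j^bk_j^b\le c_j^1$ by telescoping. Hence

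$$\sum_{b\text{ heavy}}c_j^b\langle r_j^b,\theta_b\rangle^2\le c_j^1\min\{a_j,\,N^5B^{1-\eta}\}.$$

Summing over $j$ gives $\sum_{b\text{ heavy}}\sigma_b\le N^5B^{1-\eta}q_{t^*}$. By (11) and $B^\eta=N^{20}$, we obtain $\epsilon_0\bar\sigma\le B^{-1}+2N^{-11}$. The second claim follows from $n\epsilon_0=\sqrt{RT}$. ∎

The second lemma shows that the damping passes on only a small part of the influence of participant $i$.

**Lemma 2.** *Write $\dot c_j^{b+1}=(1-k_j^b)\dot c_j^b+\beta_j^b$, where $\beta_j^b=-c_j^b\dot k_j^b$. For large $n$, $\sum_b\|\beta^b\|_1\le2\eta$ and $\|\dot c^b\|_1\le2$.*

*Proof.* Fix an epoch and drop its superscript. The function $\psi$ is operator monotone by the Löwner–Heinz theorem [21]. Its Fréchet derivative $D\psi$ at $\Sigma$ therefore preserves positive semidefiniteness. Computing the trace in an eigenbasis of $\Sigma$ and using $x\psi'(x)\le\eta\psi(x)$, we get for $E\succeq0$

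$$\sum_jc_j\big|r_j^\top D\psi[E]\,r_j\big|=\mathrm{Tr}\big(\Sigma\psi'(\Sigma)E\big)\le\eta\,\mathrm{Tr}\big(\psi(\Sigma)E\big).\tag{12}$$

All the $\dot r_j$ equal the same vector $z$, with $|z|\le1/(2n)$. Let $\bar r=\sum_jc_jr_j$, so that $|\bar r|\le\sqrt{n\sigma_b}$. Then

$$\dot\Sigma=\sum_l\dot c_lr_lr_l^\top+(z\bar r^\top+\bar rz^\top),\qquad\dot k_j=r_j^\top D\psi[\dot\Sigma]\,r_j+2z^\top\psi(\Sigma)r_j .$$

Apply (12) to each $r_lr_l^\top$ and to the positive and negative parts of $z\bar r^\top+\bar rz^\top$, whose trace norm is at most $\sqrt{\sigma_b/n}$. Bound the last term of $\dot k_j$ by Cauchy–Schwarz. This gives

$$\|\beta^b\|_1\le\eta\sum_lk_l^b|\dot c_l^b|+2(2n)^\eta B^{-1}\sqrt{\sigma_b/n}.$$

By Lemma 1, the last terms sum over $b$ to at most $Cn^\eta B^{-2}=o(1)$. On the other hand,

$$\|\dot c^{b+1}\|_1\le\|\dot c^b\|_1-\sum_lk_l^b|\dot c_l^b|+\|\beta^b\|_1,\qquad\|\dot c^1\|_1=1 .$$

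Thus, with $\bar\beta=\sum_b\|\beta^b\|_1$, both $\sum_{b,l}k_l^b|\dot c_l^b|$ and $\|\dot c^b\|_1$ are at most $1+\bar\beta$. It follows that $\bar\beta\le\eta(1+\bar\beta)+o(1)$, which proves the lemma. ∎

Differentiating (10) gives

$$\dot\xi^b=\frac1n\sum_j\dot c_j^b\omega_j^b\rho_j^b+e^b,\qquad e^b=\frac1n\sum_jc_j^b\dot\omega_j^b\rho_j^b+(1-m^b)\frac{y_i^b}n .\tag{13}$$

Let $Y$ be the largest of the numbers $|\langle\rho_j^b,G^b\rangle|$ and $|\langle y_i^b,G^b\rangle|$, divided by $N\sqrt\tau$. By (8),

$$P_\lambda(Y>a)\le4nBe^{-a^2/C}.\tag{14}$$

The third lemma is a small-gain argument for the loop through the weights $\omega_j$.

**Lemma 3.** *For large $n$, $|e|\le C\epsilon_0N^{-3}(1+Y)$. The same bound holds for $|\dot\Gamma_t|$, where it exists, at every test performed with $\Gamma_t<2N$.*

*Proof.* Let $U=\sum_b\big(\sum_jc_j^b(\dot\Delta_j^b)^2\big)^{1/2}$. If $A_j^b\ge1$, then $\dot\omega_j^b=0$. Otherwise all earlier $|\Delta_j^{b'}|$ are below $1$, and $|\dot\omega_j^b|\le C\sum_{b'<b}|\dot\Delta_j^{b'}|$. As the $c_j^b$ are nonincreasing,

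$$\Big(\sum_jc_j^b(\dot\omega_j^b)^2\Big)^{1/2}\le CU.\tag{15}$$

The matrix with columns $\sqrt{c_j^b}\,\rho_j^b$ has norm $2N\sqrt{\tau\sigma_b}$. Together with (11), (13), (15) and Lemma 2, this yields

$$|e|\le C\epsilon_0\big(N\sqrt{\bar\sigma}\,U+N^{-3}\big),\qquad|\dot\xi|\le CN\epsilon_0+|e| .$$

In the other direction,

$$\sqrt{RT}\,\dot\Delta_j^b=\langle\rho_j^b,\dot G^b\rangle-\langle y_i^b,G^b\rangle/n,$$

and $|\dot G^b|\le ML|\dot\xi^b|$ by (7). Applying Cauchy–Schwarz over the epochs,

$$U\le CN\sqrt{\bar\sigma}\,|\dot\xi|+CNY\sqrt{B/n}.$$

Combining these bounds gives

$$|e|\le CN^2\epsilon_0\bar\sigma\,(N\epsilon_0+|e|)+C\epsilon_0N^2Y\sqrt{B\bar\sigma/n}+C\epsilon_0N^{-3}.$$

By Lemma 1, $N^2\epsilon_0\bar\sigma\le3N^{-9}$ and $B\bar\sigma/n\le CB^{-3}$. The bound on $e$ follows.

Substituting back, and using $1/n\le C\epsilon_0B^{-4}$, we obtain

$$|\dot m^b|\le C/n+CU/\sqrt n\le C\epsilon_0N^2B^{-2}(1+Y).$$

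This also holds for the epoch containing $t^*+1$, since $m^b$ depends only on earlier epochs.

Finally, fix feasible matrices in the program defining $q_t$, and write its objective as $\sum_jc_j^1a_j$. Since $|\dot r_j^b|\le1/(2n)$, we have $|\dot a_j|\le\sqrt{Ba_j}/n$. The derivative of the objective is therefore at most $1+\sqrt{Bq_t/n}$ in absolute value. Near a point where $\Gamma_t<2N$ this is at most $2$, so $|\dot q_t|\le2$ there. The bound on $\dot\Gamma_t$ follows. ∎

*Proof of Theorem 2(i).* With respect to a measure independent of $\lambda$, the transcript has density

$$p_\lambda=(1-s_{t^*+1})\prod_{t\le t^*}s_tf_t,$$

where the first factor is absent if $t^*=T$. This is Lipschitz in $\lambda$, and its derivative vanishes at almost every $\lambda$ where $p_\lambda=0$. By (13), the score is

$$Z=\frac{\dot p_\lambda}{p_\lambda}=\epsilon_0\sum_{j,b}\dot c_j^b\omega_j^b\Delta_j^b+\langle e,G\rangle+Z_{\rm test},$$

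where $Z_{\rm test}$ comes from the test probabilities. We bound the three terms under $P_\lambda$.

*First term.* Suppose that $Y\le N$. Then all $|\Delta_j^b|\le CN^2/\sqrt B=o(1)$. By (9), whenever $\chi(A_j^{b_1})>0$,

$$\sum_{b=b_0}^{b_1}F_S(S_j^b,A_j^b)\Delta_j^b=F(S_j^{b_1+1},A_j^{b_1+1})-F(S_j^{b_0},A_j^{b_0})+o(1),$$

because the cubic errors sum to at most $C\max_b|\Delta_j^b|$. In absolute value, this is at most $\sqrt{\pi/2}+o(1)$ if $b_0=1$, and at most $2\sqrt{\pi/2}+o(1)$ in general. By summation by parts, the same bounds hold when the terms are multiplied by a nonincreasing sequence in $[0,1]$.

The recursion of Lemma 2 solves to

$$\dot c_j^b=\mathbf 1_{j=i}\prod_{b'<b}(1-k_j^{b'})+\sum_{b''<b}\beta_j^{b''}\prod_{b''<b'<b}(1-k_j^{b'}).$$

Each product, multiplied by $\chi(A_j^b)$, is such a sequence in $b$. By Lemma 2, the first term of $Z$ is therefore at most $(1+4\eta+o(1))\sqrt{\pi/2}\,\epsilon_0$ in absolute value.

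*Second term.* Each $e_t$ is determined before $u_t$ is drawn, and $|e|\le C\epsilon_0N^{-2}$ when $Y\le N$. By (8),

$$P_\lambda\big(|\langle e,G\rangle|>\epsilon_0/N,\ Y\le N\big)\le2e^{-N^2/C}.$$

*Third term.* We have $|s'|\le(s+e^{-N})(1-s)$ and $|s'|\le1-s$. By Lemma 3,

$$|Z_{\rm test}|\le C\epsilon_0N^{-3}(1+Y)(1+H)+Z',$$

where

$$H=\sum_{t\le t^*}(1-s_t),\qquad Z'=e^{-N}\sum_{t\le t^*}\frac{|\dot\Gamma_t|}{s_t}.$$

The process $\mathbf 1_{t\le t^*}\prod_{t'\le t}s_{t'}^{-1}$ is a nonnegative supermartingale that starts at $1$ and reaches at least $e^H$. Hence $P_\lambda(H>N)\le e^{-N}$. Also, $\dot\Gamma_t$ is determined before test $t$, which is passed with probability $s_t$. Lemma 3 and (14) then give $\mathbb E_\lambda Z'\le n^Ce^{-N}$.

*Conclusion.* Outside an event of probability at most $2e^{-N}$, we have shown that $|Z|\le\epsilon/2+Z'$. In all cases $|Z|\le n^C(1+Y)(1+|G|)+Z'$, and the first summand has second moment at most $n^C$. By Cauchy–Schwarz,

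$$\mathbb E_\lambda(|Z|-\epsilon/2)_+\le n^Ce^{-N/2}=:\delta'.$$

By Fubini's theorem, $P_\lambda(E)$ is thus absolutely continuous in $\lambda$ for every event $E$, with

$$\Big|\frac d{d\lambda}P_\lambda(E)\Big|\le\frac\epsilon2P_\lambda(E)+\delta'.$$

The same holds for the laws $P'_\lambda$ obtained with input $y'$, and $P_0=P_0'$. Two applications of Grönwall's inequality give $P_1(E)\le e^\epsilon P_1'(E)+2e^\epsilon\delta'$. Since $N$ grows as a power of $n$, the last term is at most $e^{-N/3}$ for large $n$. ∎

### D. Accuracy Analysis

*Proof of Theorem 2(ii).* Consider a run without projection or stopping, in which negative values of $c_j^b$ are replaced by zero. It agrees with the actual run until a projection acts or a test fails. Each probabilistic estimate below fails with probability smaller than any power of $1/n$, so all of them hold simultaneously.

First, all $|v_{j,t}|\le N/2$, so no projection acts while $|h(x_t)|\le N/2$. Let $V^b$ be the matrix with rows $v_j^b$. The standard bound for Gaussian matrices [22] gives $\|V^b\|^2\le C(n+\tau)$. The residuals are the centered rows of $V^b$, so

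$$\Big\|\sum_jr_j^b(r_j^b)^\top\Big\|\le C(1+nB/T)\le K .$$

Hence $\epsilon_0q_t\le\epsilon_0BK\le1$, $k_j^b\le2N^{-5}/B$, and $c_j^b\ge1-2N^{-5}$.

Condition on the past at the start of epoch $b$. During the epoch,

$$\xi_t-h(x_t)=\sum_ja_jv_{j,t},\qquad a_j=\frac{1+c_j^b\omega_j^b-m^b}n .$$

Here $\sum_ja_j=1$ and $|a_j|\le C/n$, which gives $|\xi_t-h(x_t)|\le N/\sqrt n$.

The unit vector $\hat a=a/|a|$ has entries $O(1/\sqrt n)$. Within the epoch, the plant and the policy depend on $V^b$ only through $\hat a^\top V^b$, which is independent of $(I-\hat a\hat a^\top)V^b$. On an enlarged probability space we can therefore write

$$V^bG^b=|G^b|(I-\hat a\hat a^\top)z^b+\hat a\,(\hat a^\top V^bG^b),$$

with $z^b\sim\mathcal N(0,I_n)$ independent of the past and of $G^b$. By (7) and (8), $|G^b|\le CN\sqrt\tau$ and $|\hat a^\top V^bG^b|\le N\sqrt\tau$. Subtracting the average entry gives

$$\Delta_j^b=\kappa_bz_j^b+O\big(N^2/\sqrt{nB}\big),\qquad\kappa_b:=\frac{|G^b|}{\sqrt{RT}}\le\frac{CN}{\sqrt B}.\tag{16}$$

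Bernstein's inequality, applied to the martingale $\sum_b\kappa_b^2((z_j^b)^2-1)$ with $\kappa_b$ capped at its bound in (16), shows that its partial sums are $O(N^3/\sqrt B)$. Thus $A_j^b=\sum_{b'<b}\kappa_{b'}^2+o(1)$. Under the hypothesis of (ii), all $A_j^b\le1-2\eta$, so $\omega=F_S$ up to the current epoch.

Applying (9) to $F_S$ gives

$$\frac1n\sum_j\omega_j^b-1=\sum_{b'<b}\frac1n\sum_j\omega_S(S_j^{b'},A_j^{b'})\Delta_j^{b'}+O\big(N^2/\sqrt B\big).$$

The coefficients $\omega_S$ are bounded and fixed at the start of each epoch. By (16), each inner average is $O(N^2/\sqrt{nB})$. Together with the bound on $c_j^b$, this gives $|m^b-1|\le CN^{-5}$.

Hence $\Gamma_t\le C$. A test with $\Gamma_t\le C$ fails with probability at most $Ce^{-N}$, and a union bound over $t$ completes the proof. ∎

## V. Optimal Private Filtering and Control

### A. The Optimal Privacy Level

A *block policy* is a regular policy that applies the same rule in every block and ignores earlier blocks. Run a block policy $f$ for one block from $x_1=x$, with the exact input $\xi_t=h(x_t)$, and let

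$$J_x(f)=\frac1L\sum_{t=1}^L\mathbb E\,\ell(x_t,u_t),\qquad I_x(f)=\frac1L\,\mathbb E|G|^2 .$$

The *Fisher information rate* needed for cost $D$ is

$$R(D)=\inf\Big\{\sup_xI_x(f):\ \sup_xJ_x(f)\le D\Big\},$$

where the infimum runs over block policies of all lengths. Let $D_0=\inf\{D:R(D)<\infty\}$. The function $R$ is nonincreasing, and concatenating blocks shows that it is midpoint convex. It is therefore continuous on $(D_0,\infty)$.

**Assumption 1.** The functions $h$ and $\ell$ are bounded. There are an input $u^\circ$, a law $\nu$ and $\gamma<1$ such that, from any initial state, $m$ steps with input $u^\circ$ bring the law of the state within $C\gamma^m$ of $\nu$ in total variation. Moreover, $x_1\sim\nu$.

**Lemma 4.** *Under Assumption 1, consider any sequence of mechanisms with $T\ge n^\alpha$ and $J\le D$. There are block policies with $\sup_xJ_x\le D+o(1)$ and $\sup_xI_x\le\mathcal I/T+o(1)$.*

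*Proof.* Let $Q$ be the law obtained by feeding the mechanism iid $\mathcal N(0,2I_p)$ reports, while its outputs still drive the plant. Let $\Lambda_t(\xi)$ be the likelihood ratio, up to time $t$, of reports $y_{j,s}\sim\mathcal N(\xi_s,I_p)$ against these inputs. For $\xi$ in a bounded set, $\Lambda_t$ and its derivatives are bounded uniformly in $y$. Define

$$p_t(\xi,u_{1:t})=\mathbb E_Q[\Lambda_t(\xi)\mid u_{1:t}].$$

For fixed $\xi$, this is a $Q$-martingale with $p_0=1$.

The true closed-loop law has density $\Lambda_T(h(x))$ with respect to $Q$. Under $Q$, the signals $x$ and $y$ are independent given $u$. Hence $(x,u)$ has density $p_T(h(x),u)$. Since $\nabla\ln\Lambda_T=\sum_j(y_j-\xi)$, Bayes' formula gives $\nabla\ln p_T=\hat G$ at $\xi=h(x)$.

Apply to each $\xi_t$ a smooth saturation that is bounded, has bounded derivatives, and is the identity near the range of $h$. With this convention, set

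$$\tilde p_t=(1-1/T)p_t+1/T,\qquad f_t=\tilde p_t/\tilde p_{t-1},\qquad Q_t=Q(du_t\mid u_{1:t-1}).$$

Take $f_t=1$ on the null set of histories where normalization fails. The first two derivatives of $\ln f_t$ are bounded, and a bounded centered score is sub-Gaussian. So this is a regular policy of length $T$.

Its closed-loop law has density $\tilde p_T$ with respect to $Q$. Its cost is thus at most $D+O(1/T)$, and its total information is

$$\mathbb E_Q\frac{|\nabla\tilde p_T|^2}{\tilde p_T}\le\mathbb E_Q\frac{|\nabla p_T|^2}{p_T}=\mathcal I .$$

The same argument bounds its total information from any initial state by $\mathbb E|\sum_jv_j|^2=npT$.

Precede this policy by $m=\lceil\sqrt T\rceil$ steps of the input $u^\circ$. From any initial state, the resulting block has average cost at most $D+o(1)$ and total information at most $\mathcal I+C\gamma^mnpT=\mathcal I+o(T)$. ∎

Lemma 4 does not use privacy. It shows that a level $D<D_0$ is eventually infeasible for every mechanism, so $D_0$ is the feasibility threshold mentioned in the introduction.

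**Theorem 3.** *Under Assumption 1 and in the regime (3), for every $D>D_0$,*

$$\lim_{n\to\infty}\frac{n\,\epsilon^*(D)}{\sqrt T}=\sqrt{2\pi R(D)} .$$

*Proof. Lower bound.* Suppose that mechanisms with $J\le D$ have $n\epsilon/\sqrt T\to a<\infty$ along a subsequence. Then $\epsilon\to0$, and (5) gives $\limsup\mathcal I/T\le a^2/(2\pi)$. Lemma 4 and the continuity of $R$ give $R(D)\le a^2/(2\pi)$.

*Upper bound.* Take $D'\in(D_0,D)$, $R'>R(D')$, and a block policy with $\sup_xJ_x\le D'$ and $\sup_xI_x\le R'$. Use it in the mechanism of Section IV, with rate $R=R'/(1-4\eta)$.

Consider a modified loop. From the first time that a test fails or $|\xi_t-h(x_t)|>N/\sqrt n$, it keeps running the policy with the exact input $h(x_t)$. In this loop the input error never exceeds $N/\sqrt n$.

By (7), the score is centered, and the relative entropy between $f_t(\cdot\mid\xi)$ and $f_t(\cdot\mid\xi')$ is at most $M|\xi-\xi'|^2/2$. By Pinsker's inequality, each block can be coupled, given the past, with an exact-input block from the same state, so that their states and outputs agree with probability $1-o(1)$. When they agree, their scores differ by $o(1)$. Both scores have bounded fourth moments.

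Each block therefore has conditional expected cost at most $L(D'+o(1))$ and conditional expected squared score at most $L(R'+o(1))$. Chebyshev's inequality for martingales gives $|G|^2\le(1-3\eta)RT$ with probability tending to one. By Theorem 2(ii), the modification is then triggered with probability $o(1)$. Since $\ell$ is bounded, the actual mechanism has $J\le D'+o(1)\le D$.

By Theorem 2(i), and because $e^{-N/3}\le\delta$ for large $n$,

$$\limsup\frac{n\,\epsilon^*(D)}{\sqrt T}\le(1+5\eta)\sqrt{\frac{2\pi R'}{1-4\eta}} .$$

Let $\eta\to0$, $R'\to R(D')$ and $D'\to D$. ∎

**Remark 1.** When $R(D)>0$, no guarantee derived from Gaussian differential privacy [23] reaches this value, whatever the mechanism. A guarantee with parameter $\mu$ implies $\mathrm{KL}\le\mu^2/2$. Theorem 1 and Lemma 4 then force $\mu\ge(1-o(1))\sqrt{R(D)T}/n$. The exact conversion to $(\epsilon,\delta)$ satisfies $\delta\ge(1-e^{-\mu})\Phi(-\epsilon/\mu-1)$. Since $\delta\le n^{-2}$, the resulting $\epsilon$ exceeds $\epsilon^*(D)$ by a factor of at least $(1-o(1))\sqrt{\ln(1/\delta)/(2\pi)}$.

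### B. Kalman Filtering and LQG Control

Theorem 2 does not need Assumption 1, and it covers linear plants that are unstable in open loop.

**Proposition 1.** *Let $\varphi,h$ be linear and $x_1,w$ Gaussian. Take a linear time-invariant filter or controller driven by $h(x_t)+\zeta_t$, with $\zeta_t$ iid $\mathcal N(0,\sigma^2I_p)$, such that the interconnection is stable. Let $J(\sigma)$ be the steady-state value of a quadratic cost. In the regime (3), for every $\eta'>0$ and large $n$, there is an $(\epsilon,\delta)$-differentially private mechanism with*

$$\epsilon=(1+\eta')\frac{\sqrt{2\pi pT}}{n\sigma}$$

*whose time-averaged cost converges in probability to $J(\sigma)$.*

*Proof.* Publish $\xi_t+\zeta_t$ and regard the filter or controller as part of the plant. Then $G=\zeta/\sigma^2$ while the mechanism runs, and $|\zeta|^2/T\to p\sigma^2$ in probability. Apply Theorem 2 with $\eta$ small and $R=p/((1-4\eta)\sigma^2)$.

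By stability, input errors of size at most $N/\sqrt n$ change the trajectory by at most $CN/\sqrt n$. The unperturbed Gaussian trajectory is $O(\sqrt{\ln T})$ throughout, with probability tending to one. By induction on $t$, the hypotheses of Theorem 2(ii) hold over the whole horizon. The average cost thus differs by $o(1)$ from that of the unperturbed loop, which converges in probability to $J(\sigma)$. ∎

At equal $(\epsilon,\delta)$, the noise variance is smaller than that prescribed by (4) by a factor approaching $(4/\pi)\ln(1/\delta)$.

In the scalar example, take $\sigma^2=D'/(1-D')$ with $D'<D$. Publish $(\xi_t+\zeta_t)/(1+\sigma^2)$, clipped to a large fixed interval so that the expected cost also converges. Letting $D'\to D$ shows that (6) holds with equality.

### C. A Phase Tracking Example

Let the $x_t$ be iid and uniform on the circle, with $h(x)=(\cos x,\sin x)$ and $\ell=1-\cos(x-u)$. Assumption 1 holds. For $0<D<1$, let $I^*(D)>0$ be the infimum of the Fisher information $\int(g')^2/g$ over densities $g$ on the circle with $\int(1-\cos\theta)\,g(\theta)\,d\theta\le D$. We claim that $R(D)=I^*(D)$.

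For the lower bound, run a block policy from a uniform initial state. Let $g$ be the law of $x_t-u_t$, averaged over the block. For smooth periodic $\phi$, integration by parts in each $x_t$ and Cauchy–Schwarz give

$$\Big(\int\phi'\,dg\Big)^2\le\sup_xI_x\int\phi^2\,dg .$$

This is the variational form of the statement that $g$ has Fisher information at most $\sup_xI_x$.

For the upper bound, convolution makes a given $g$ smooth and positive. It does not increase the information and changes the cost arbitrarily little. Publish $\arg\xi_t$ plus noise of density $g$, interpolating smoothly to uniform noise when $|\xi_t|$ is far from $1$. This policy is regular and has the cost and information of $g$, so the claim follows from the continuity of $R$.

Thus $\epsilon^*(D)\sim\sqrt{2\pi I^*(D)T}/n$. The optimal second stage uses noise of minimal Fisher information, the design criterion proposed in [10].

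## VI. Conclusion

For Gaussian reports of a common state, under Assumption 1 and in the regime (3), optimal private filtering and control reduce to minimizing a Fisher information rate. A two-stage architecture is asymptotically optimal among all causal mechanisms, once its aggregation weights are driven by the realized privacy losses. The optimal $\epsilon$ then does not depend on $\delta$ to first order.

The results are asymptotic. The exponents in Section IV were chosen to simplify the proofs and give no guarantee at moderate $n$. In general $R(D)$ is an infimum over block lengths, and we give no algorithm to compute it. The case of fixed $\epsilon$, with $T$ of order $n^2$, and the case of non-Gaussian reports are not settled here.
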